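# Dual Training of Shallow Energy-Based Models Overfits Its Own Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual training fits an energy-based model by updating a shallow network and a set of Langevin particles together. In continuous time and with exact data, its saddle point is the target once the radius $\beta$ of the network ball is large enough. We show that the Euler–Maruyama discretization loses this property, with an error that grows with $\beta$ while the target stays fixed. For ReLU networks on the circle, any teacher with a kink, step $h$ and radius $\beta\ge h^{-\varepsilon}$, every equilibrium has KL error at least of order $\min\{\beta^2(h/L)^{3/2},\ \beta h/L^2\}$, where $L=\log(1/h)$. This holds with infinitely many samples, particles and neurons, and for every restart probability. Without restarts we prove a matching upper bound, logarithm included, up to $\beta=h^{-1/2}L^{-2}$. Slightly beyond $h^{-1/2}$, the uniform target has equilibria with exact samples and diverging error. In any dimension, for universal features and a fixed step, the error grows at least linearly in $\beta$ unless the target is a Gaussian convolution. Finally, exchanging the drift and the noise gives the ReLU model an equilibrium with error $O(h^{3/2})$ for all large $\beta$.

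## 1 Introduction

An energy-based model (EBM) represents a distribution by a density proportional to $e^{-f}$. The gradient of its likelihood is a difference between an average over the data and an average over the model. The second average is usually estimated with Langevin particles, which are kept from one update to the next (Tieleman, 2008) and moved without a Metropolis correction.

Domingo-Enrich et al. (2021) gave this procedure a variational foundation for energies in a ball of the space $\mathcal F_1$ of infinitely wide shallow networks (Bach, 2017). They proved that maximum likelihood is a min-max problem in which the two optimizations commute. They derived a continuous-time particle system for it, and showed that restarting the particles at the data leads to score matching. Their Algorithm 1 is the Euler–Maruyama discretization of this system.

It is natural to ask whether their description of the solution extends to the algorithm, up to a small error. For a fixed smooth energy, a Langevin step $h$ biases averages by $O(h)$ (Talay and Tubaro, 1990). This suggests a KL error of order $h^2$, with a constant that depends on the target. We show that no bound depending only on the target and the step can hold. The particles cannot reproduce details of the target that are finer than their own noise. An overparametrized energy detects the mismatch and spends all of its norm trying to remove it.

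## 2 Problem setup and main results

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with the uniform base measure. Let $\Theta$ be compact, and let $\varphi:\mathbb T^d\times\Theta\to[-1,1]$ be continuous and uniformly Lipschitz in $x$. We absorb the inverse temperature $\beta$ into the energy and work with
$$\mathcal B_\beta=\Big\{\textstyle\int\varphi(\cdot,\theta)\,d\gamma(\theta)+\text{const}\ :\ \|\gamma\|_{\rm TV}\le\beta\Big\},\qquad \pi_f\propto e^{-f}.$$
The target is $p=\pi_{f^*}$ for a fixed teacher $f^*\in\mathcal B_{\beta_0}$, and $\beta\ge\beta_0$. Set
$$D(\nu)=\max_\theta\Big|\int\varphi(x,\theta)\,d(\nu-p)(x)\Big|.$$

Throughout, "Algorithm 1" is that of Domingo-Enrich et al. (2021). With step size $s$, it moves each particle by
$$X\leftarrow T_f(X)+\sqrt{2h}\,\zeta,\qquad T_f(x)=x-h\nabla f(x),\qquad h=s/\beta,$$
where $\zeta$ is standard Gaussian. Before this move, the particle is restarted at a data point with probability $q$. The case $q=0$ is maximum likelihood training, and $q=1$ is the particle form of score matching.

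Let $H_t$ be convolution with $N(0,2tI)$ and let $H=H_h$. We call a pair $(f,\nu)$, with $f\in\mathcal B_\beta$ and $\nu$ a probability density, an **equilibrium** if
$$\nu=H\,(T_f)_\#\big((1-q)\nu+qp\big),\tag{1}$$
$$\int f\,d(\nu-p)=\beta D(\nu).\tag{2}$$
Equation (1) says that the particle law is stationary. Equation (2) says that $f$ maximizes $\int f\,d(\nu-p)$ over the ball.

With an exact sampler and no restarts, (1) becomes $\nu=\pi_f$, and the two equations describe the saddle point in Theorem 1 of Domingo-Enrich et al. (2021). In that case (2) gives
$$0\le\int(f-f^*)\,d(\pi_f-p)=-D_{\rm KL}(p\|\pi_f)-D_{\rm KL}(\pi_f\|p),$$
so $\pi_f=p$ for every $\beta\ge\beta_0$. Any error of an equilibrium is therefore due to the discretization.

Our main result, Theorem 1, bounds this error from below for ReLU energies, and determines its order when $s\beta$ is somewhat smaller than one. Theorem 2 gives a cruder bound in every dimension, which also applies along trajectories of the finite algorithm with fixed neuron positions. Theorem 3 shows that the obstruction comes from the order of the drift and the noise. For example, at $\beta=1/s$ every equilibrium of Algorithm 1 has error $\Omega(s/\log^2(1/s))$, while the reordered scheme has an equilibrium with error $O(s^3)$.

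**Related work.** De Bortoli et al. (2021) and Valsecchi Oliva et al. (2025) prove upper bounds for training with unadjusted Langevin particles in finite-dimensional models. Carbone et al. (2023) remove the sampling bias by reweighting. These works do not bound the error of the learned energy from below.

The closest observations are qualitative. Nijkamp et al. (2019) add Gaussian noise to the data, and remark that their estimating equation may otherwise have no solution. Nijkamp et al. (2020) find experimentally that good samples often come with a poor energy, which they attribute to non-convergent chains. The preprint arXiv:2612.50291 notes that a discrete Langevin chain can preserve the data law while its Gibbs density differs from it, and bounds a score discrepancy averaged over one step. We know of no earlier result on how the error depends on the radius.

Several of our tools are borrowed:

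- The optimality conditions (5) are of the kind used for adaptive splines and log-concave estimation (Mammen and van de Geer, 1997; Dümbgen and Rufibach, 2009).
- Proposition 1 adapts an argument of Chizat and Bach (2018).
- Theorem 2(iii) uses the regret analysis of exponentiated gradient (Kivinen and Warmuth, 1997).
- The map in Theorem 3 is an optimal transport denoiser (see García Trillos and Sen, 2024). The order of a splitting is known to affect sampling bias (Leimkuhler and Matthews, 2013).

## 3 Background

**Notation.** We identify measures with their densities, and $\|\cdot\|_r$ is the Lebesgue $L^r$ norm. Fourier coefficients are $\hat u(k)=(2\pi)^{-d}\int ue^{-ik\cdot x}$. The set $\mathcal G_h=\{H\omega:\omega\in\mathcal P(\mathbb T^d)\}$ of Gaussian convolutions is convex and compact in the uniform norm. We write $\rho(t)=\min\{t^2,|t|\}$.

**The ReLU model.** Let $d=1$ and $\Theta=\mathbb T^2$. Let $\psi$ be the periodic function equal to $|x|/2-x^2/(4\pi)$ on $[-\pi,\pi]$, and put
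$$\varphi(x,\theta)=\tfrac12\big(\psi(x-\theta_1)-\psi(x-\theta_2)\big).$$
This feature is piecewise linear, with second derivative $(\delta_{\theta_1}-\delta_{\theta_2})/2$. Pairing the positive and negative parts of $f''$ shows that
$$\mathcal B_\beta=\{f:\|f''\|_{\rm TV}\le\beta\}.$$
This is the periodic version of the norm of univariate ReLU networks (Savarese et al., 2019). We say that $f^*$ has a *kink* if $(f^*)''$ has an atom. Every nonconstant teacher of finite width has one.

**Equilibria and Algorithm 1.** With infinitely many samples, particles and neurons, Algorithm 1 becomes the following iteration, started at $\nu_0=p$:
$$\nu_{t+1}=H(T_{f_t})_\#\big((1-q)\nu_t+qp\big),\qquad \gamma^\pm_{t+1}=Z_t^{-1}(\mathrm{id}\pm\eta\nabla\Phi_t)_\#\big(e^{\pm\eta\Phi_t}\gamma_t^\pm\big).\tag{3}$$
Here $\eta=s\alpha$, where $\alpha$ is the timescale ratio, and
$$f_t=\beta\!\int\!\varphi\,d(\gamma_t^+-\gamma_t^-),\quad \Phi_t=\!\int\!\varphi(x,\cdot)\,d(\nu_t-p),\quad Z_t=\max\Big\{1,\sum_\pm\!\int\! e^{\pm\eta\Phi_t}d\gamma_t^\pm\Big\}.$$

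**Proposition 1.** *In the ReLU model, an equilibrium exists for all $\beta,h,q$. Suppose that $\gamma_0^\pm$ have full support, that (3) converges weakly to $(\gamma^+,\gamma^-,\nu)$, and that $\eta\|\nu-p\|_\infty\le2$. Then the limiting energy and $\nu$ form an equilibrium.*

The proof is in Appendix A. Equations (1)–(2) do not involve $\alpha$, so tuning the timescales does not change the equilibria.

## 4 Sharp bounds for ReLU $\mathcal F_1$-EBMs

**Theorem 1.** *Consider the ReLU model, fix $\varepsilon>0$, and let $L=\log(1/h)$. There are $c,C,h_0>0$, depending only on $f^*$ and $\varepsilon$, such that the following holds for $h\le h_0$ and $\beta\ge h^{-\varepsilon}$.*

*(a) If $f^*$ has a kink, then for every $q\in[0,1]$, every equilibrium satisfies $\|f''\|_{\rm TV}=\beta$ and*
$$D_{\rm KL}(p\|\pi_f)\ \ge\ c\min\Big\{\beta^2\Big(\frac hL\Big)^{3/2},\ \frac{\beta h}{L^2}\Big\}.$$

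*(b) If $q=0$ and $\beta\le h^{-1/2}L^{-2}$, then every equilibrium satisfies*
$$D_{\rm KL}(p\|\pi_f)\ \le\ C\beta^2\Big(\frac hL\Big)^{3/2}.$$

In the range of (b), the first term attains the minimum in (a), so the bounds agree up to a constant. In the parameters of Algorithm 1, the error there is of order $s^{3/2}\beta^{1/2}L^{-3/2}$. This increases with $\beta$ at fixed $s$, even though the Langevin step $s/\beta$ decreases. For $\beta\ge1/s$, part (a) gives an error of at least $cs/L^2$.

The proof is in Appendix B, and its mechanism is as follows. The law $\nu$ has almost no content at scales below $\delta=\sqrt{h/L}$, so a kink forces $D(\nu)\gtrsim\delta^3$. By (2), the energy then uses its whole norm, and places its kinks at the extrema of a second antiderivative of $\nu-p$.

A large norm does not by itself imply a large error, because many small ripples could absorb it. The main step shows that stationarity limits this. We test (1) against a regularized version of the antiderivative, and the leading nonlinear term vanishes exactly because of where the kinks lie. No linearization around the teacher is needed.

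Part (b) holds for all teachers, and its range is optimal up to logarithms:

**Proposition 2.** *In the ReLU model, let $f^*=0$, $s=\beta h\le4\pi$ and $s\beta\ge32$. For every $q$ there is an equilibrium with $\nu=p$ and*
$$D_{\rm KL}(p\|\pi_f)\ge \frac{s\beta}{32}-\log\beta .$$

The bound diverges already at $\beta=8\sqrt{L/h}$, and also as $\beta\to\infty$ with $s$ fixed. The particles in this example are exact samples from the target, so inspecting them cannot reveal the error.

## 5 Lower bounds for general $\mathcal F_1$-EBMs

**Assumption 1.** *The features and the constants span a dense subspace of $C(\mathbb T^d)$.*

Let $\Delta=\min_{\nu\in\mathcal G_h}D(\nu)$ and $\Lambda=\|H\delta_0\|_\infty/\min p$. Neither depends on $\beta$.

**Theorem 2.** *Under Assumption 1, the following holds for all $d$, $h>0$ and $q$.*

*(i) $\Delta>0$ if and only if $p\notin\mathcal G_h$. This is the case if $f^*$ is not $C^\infty$, and also if $f^*$ is nonconstant and extends to an entire function on $\mathbb C^d$.*

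*(ii) Every equilibrium satisfies $D_{\rm KL}(p\|\pi_f)\ge(\beta-\beta_0)\Delta/\Lambda-1$.*

*(iii) Run Algorithm 1 on an empirical measure $\nu_n$, with any number of particles, $\eta\le1/2$, and finitely many neurons with positive initial weights and fixed positions $\theta_j$. Suppose that for each $\theta$ and each sign, some neuron of that sign has $\|\varphi(\cdot,\theta_j)-\varphi(\cdot,\theta)\|_\infty\le\kappa$. Then, given the data,*
$$\liminf_{J\to\infty}\frac1J\sum_{t=1}^J\mathbb E\,D_{\rm KL}(p\|\pi_{f_t})\ \ge\ \frac{(\beta-\beta_0)\Delta-\beta\big(2\kappa+4\eta+2D(\nu_n)\big)}{\Lambda}-1.$$

For the periodic Gaussian features in the one-dimensional experiment of Domingo-Enrich et al. (2021), every energy is entire. Hence $\Delta>0$ for every nonconstant teacher and every step size, although it may be very small. The proof, in Appendix C, uses only that the particle update ends by adding the Gaussian noise. A more accurate integrator for the drift therefore does not remove the bound.

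## 6 Links between the order of the updates and optimal transport

Suppose that the noise is added first, so that $X\leftarrow T_f(X+\sqrt{2h}\,\zeta)$. For a fixed energy and $q=0$, this is the same chain observed half a step earlier. Condition (1) becomes
$$\nu=(T_f)_\#H\big((1-q)\nu+qp\big).\tag{1'}$$
Matching the data under (1) requires a deconvolution of $p$. Under (1′) it requires only a transport map from $Hp$ to $p$.

**Theorem 3.** *In the ReLU model there are $C,h_0>0$, depending only on $f^*$, such that for $h\le h_0$ some $f_h\in\mathcal B_C$ satisfies*
$$(T_{f_h})_\#Hp=p,\qquad D_{\rm KL}(p\|\pi_{f_h})\le Ch^{3/2}.$$
*In particular, $(f_h,p)$ solves (1′) and (2) for every $q$ and every $\beta\ge C$.*

The proof is in Appendix D. The theorem also gives an exact threshold for adding noise to the data. If Algorithm 1 is run with $q=0$ on the noised target $Hp$, then $(f_h,Hp)$ is an equilibrium for all $\beta\ge C$. If $f^*$ has a kink, no smaller noise level has this property. Indeed, $H_tp=H\omega$ with $t<h$ would make $p=H_{h-t}\omega$ smooth, so Theorem 2 applies to the target $H_tp$ with $\Delta>0$.

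## 7 Discussion and outlook

Dual training recovers the target at its saddle point, however large the ball is. This guarantee does not survive the Euler–Maruyama step uniformly in the radius, and neither restarts nor the timescale ratio restore it at equilibrium.

Domingo-Enrich et al. (2021) report that the norm reaches its constraint, that early stopping can help, and that in one setting the error does not fall with more data. These observations are consistent with Theorem 1. Their experiments use 64 neurons on a sphere, however, and we have not tested whether this mechanism causes them.

Three questions remain open. We do not know whether the second term in Theorem 1(a) is sharp. Our sharp bounds are one-dimensional. Finally, we have not shown that the reordered algorithm converges to the equilibrium of Theorem 3. It can have others, since the example of Proposition 2 also solves (1′).

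## A Proofs of Section 3

***Proof of Proposition 1.*** By Helly's theorem, the mean-zero elements of $\mathcal B_\beta$ form a compact convex subset of $W^{1,1}$. On its product with $\mathcal G_h$, the right side of (1) is continuous and takes values in $\mathcal G_h$. The energies satisfying (2) form a nonempty convex set, with closed graph in $\nu$. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

Now suppose that (3) converges. By the same compactness, $\nu_t\to\nu$ uniformly and $f_t'\to f'$ in $L^1$, so (1) holds. If $F''=\nu-p$, the limit of $\Phi_t$ is $\Phi(\theta)=(F(\theta_1)-F(\theta_2))/2$, and the convergence is in $C^2$. Thus $\eta\|\nabla^2\Phi\|\le1$ and $\max\Phi=\max|\Phi|=D(\nu)=:D$. Let $Z=\lim Z_t$.

We claim that $e^{\eta D}\le Z$. Otherwise, Sard's theorem gives a regular value $a<D$ of $\Phi$ with $e^{\eta a}>Z$. On the compact set $A=\{\Phi\ge a\}$,
$$\Phi(\theta+\eta\nabla\Phi(\theta))\ge\Phi(\theta)+\tfrac\eta2|\nabla\Phi(\theta)|^2>a.$$
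Hence $\mathrm{id}+\eta\nabla\Phi_t$ maps $A$ into $A$ for large $t$, and $\gamma_{t+1}^+(A)\ge e^{\eta a}Z_t^{-1}\gamma_t^+(A)$. Each map $\mathrm{id}+\eta\nabla\Phi_t$ is homotopic to the identity of $\mathbb T^2$, so it is onto and preserves full support. Therefore $\gamma^+_t(A)$ is positive and grows geometrically. This is impossible, since the total mass is at most one.

If $D=0$, then (2) is immediate. If $D>0$, then $Z>1$, the limiting total mass is one, and
$$Z=\sum_\pm\int e^{\pm\eta\Phi}d\gamma^\pm\le e^{\eta D}\le Z.$$
So $\pm\Phi=D$ holds $\gamma^\pm$-almost everywhere, which gives (2). ∎

## B Proofs of Section 4

Constants depend only on $f^*$ and $\varepsilon$. The symbol $o(\cdot)$ refers to $h\to0$, uniformly in $\beta\ge h^{-\varepsilon}$, in $q$, and over equilibria. The density $p$ is Lipschitz and bounded below, and $p''$ is a finite measure, so $|\hat p(k)|\le C/k^2$. Also $\|f'\|_\infty\le\beta$.

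We use two classical facts. The de la Vallée Poussin operator $V_K$ is convolution with a kernel of $L^1$ norm at most 3. Its multiplier lies in $[0,1]$, equals 1 for $|k|\le K$, and vanishes for $|k|\ge2K$. Bernstein's inequality states that $\|u'\|_r\le K\|u\|_r$ for trigonometric polynomials of degree $K$ and $1\le r\le\infty$.

***Proof of Theorem 1.*** Fix an equilibrium and write
$$\delta=\sqrt{h/L},\quad D=D(\nu),\quad \bar D=D+\delta^3,\quad \mu=(1-q)\nu+qp,\quad g=\log(p/\pi_f).$$
Then $g=f-f^*+\text{const}$ and $\int e^{-g}p=1$. Since $t+e^{-t}-1\ge\rho(t)/3$,
$$D_{\rm KL}(p\|\pi_f)=\int(g+e^{-g}-1)\,p\ \ge\ cY,\qquad Y:=\int\rho(g)\,dx.\tag{4}$$

*Optimality conditions.* Let $F\in C^2(\mathbb T)$ solve $F''=\nu-p$, normalized so that $\max F=-\min F$. This common value is $D\le2$. Condition (2) reads $\int F\,df''=\beta D$, which forces
$$F\cdot f''=D\,|f''|,\qquad D\|f''\|_{\rm TV}=D\beta,\qquad F'=0\ \text{ on }\operatorname{supp}f''.\tag{5}$$
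Integrating by parts and using the last property, we get for every $u\in C^1(\mathbb T)$
$$\int f'uF''=-\int f'u'F',\qquad \int f'F'F''=0,\qquad\int (f')^2F''=0.\tag{6}$$
The second identity is the first with $u=F'$. The third holds because the derivative of $(f')^2$ is supported on $\operatorname{supp}f''$.

Lemma 1 below shows that
$$\|F''\|_\infty\le C\bar D/\delta^2,\qquad \|F'\|_\infty\le C\min\{\bar D/\delta,\sqrt D\},\tag{7}$$
and that $D\ge c\delta^3$ if $f^*$ has a kink.

*The test function.* Let $K_1=\lfloor\sqrt\varepsilon/(4\delta)\rfloor$, so that $e^{hk^2}\le h^{-\varepsilon/4}\le\beta^{1/4}$ for $|k|\le2K_1$. Let $v=V_{K_1}p$, and let $R$ be the mean-zero solution of $R''=p-v$. Put
$$G=F+R,\qquad\text{so that }\ G''=\nu-v.$$
We have $\|R''''\|_{\rm TV}\le4\|p''\|_{\rm TV}$. Summing Fourier coefficients and using (7) gives, for $j=0,1,2$,
$$\|R^{(j)}\|_\infty\le C\delta^{3-j},\qquad\|R^{(j)}\|_2\le C\delta^{7/2-j},\qquad\|G^{(j)}\|_\infty\le C\bar D\delta^{-j}.\tag{8}$$
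Lemma 2 tests (1) against $G$. With $Q=h^{-1}\int\rho(hf'/\delta)\,d\mu$, it yields
$$\beta D\min p+\tfrac12\|G''\|_2^2\ \le\ \int g'R'p+C\bar D\big(Q+\|g'\|_1\big)+o(\beta\bar D).\tag{9}$$
Both parts of the theorem follow from this inequality.

*Part (a).* Here $D\ge c\delta^3$, so $\bar D\le CD$, and $\|f''\|_{\rm TV}=\beta$ by (5). By (4) we may assume $Y\le\beta h$. We bound the three terms on the right of (9).

First, $\|g\|_1\le2\pi+Y$. Comparing $g'$ with a difference quotient gives $\|g'\|_1\le2\|g\|_1/t+t\|g''\|_{\rm TV}$ for all $t>0$. Hence
$$\|g'\|_1\le C\sqrt{\beta(1+\beta h)}=o(\beta).$$

Second, we integrate by parts and treat $\{|g|\le1\}$ and $\{|g|>1\}$ separately. By (8),
$$\Big|\int g'R'p\Big|=\Big|\int g\,(R'p)'\Big|\le C\delta^{3/2}\sqrt Y+C\delta Y.$$

Third, let $\ell=\max\{\delta,\sqrt D\}$. By (7), $\|F'\|_\infty\le CD/\ell\le C\ell$. The sets $\{F=D\}$ and $\{F=-D\}$ are therefore at distance at least $c\ell$. Let $a$ be a sufficiently small constant multiple of $\ell$. By (5), $f$ is convex or concave on every interval $I_x=[x-2a,x+2a]$. Moreover, since $\mu=p+(1-q)F''$,
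$$\mu(I_x)\le Ca+2\|F'\|_\infty\le Ca.\tag{10}$$

A convex function $u$ on $I_x$ satisfies $u'(x)\le(u(y+a)-u(y))/a$ for $y\in[x,x+a]$. Averaging over $y$, and arguing in the same way on the left, gives $|u'(x)|\le a^{-2}\int_{I_x}|u|$. The same bound holds for concave $u$. Apply it to $u=g+f^*-f^*(x)$, which differs from $f$ by a constant. Since $a\ge c\delta$ and $h/\delta^2=L$, for almost every $x$,
$$\frac{h|f'(x)|}{\delta}\le \frac{CL}{|I_x|}\int_{I_x}|g|+C\sqrt{hL}.$$
The function $\rho$ satisfies $\rho(\lambda t)\le\lambda^2\rho(t)$ for $\lambda\ge1$, and hence $\rho(t+t')\le4\rho(t)+4\rho(t')$. It is also within constant factors of the convex function $\sqrt{1+t^2}-1$. Jensen's inequality gives
$$\rho\big(hf'(x)/\delta\big)\le \frac{CL^2}{|I_x|}\int_{I_x}\rho(g)+ChL.$$
By Fubini's theorem and (10), $Q\le CL^2Y/h+CL$.

Insert the three bounds into (9) and divide by $D\ge c\delta^3$. Since $\delta^{-2}=L/h$ and $L=o(\beta)$,
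$$c\beta\le\delta^{-3/2}\sqrt Y+L^2Y/h.$$
Thus $Y\ge c\min\{\beta^2\delta^3,\beta h/L^2\}$, and (4) proves (a).

*Part (b).* Now $\mu=\nu$. Let $S=\int(f')^2d\nu$, which equals $\int(f')^2p$ by (6). Lemma 3 shows that
$$S\le C(1+\beta^2\sqrt h)\le C(1+\beta/L^2).\tag{11}$$
Hence $Q\le LS=o(\beta)$ and $\|g'\|_1\le C(1+\sqrt S)=o(\beta)$. Also $|\int g'R'p|\le\|R\|_\infty\|(g'p)'\|_{\rm TV}\le C\beta\delta^3$. From (9), and then (7), we obtain
$$D\le C\delta^3,\qquad\|G''\|_2^2\le C\beta\delta^3,\qquad\|F'\|_\infty\le C\delta^2,\qquad\|\nu\|_\infty\le C.\tag{12}$$

It remains to pass from $\nu$ to $f$. For smooth $u$, Taylor's formula gives
$$\frac1h\int(u\circ T_f-u)\,d\nu=-\int f'u'\,d\nu+\int u''m,$$
where
$$m(y)=\frac1h\int|y-T_f(x)|\,\mathbf 1\{y\text{ lies between }x\text{ and }T_f(x)\}\,d\nu(x).$$
We have $\|m\|_1=hS/2$ and $m(y)\le\beta\,\nu([y-h\beta,y+h\beta])\le Ch\beta^2$. By (11) and $\beta^2h\le L^{-4}$,
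$$\|m\|_2^2\le C\beta^2(h^2+h^{3/2}L^{-4})\le C\beta^2\delta^3.$$

Let $W$ be the mean-zero periodic function with $W'=g'p-\text{const}$. Since $f'p=g'p-p'$, the first identity in (6) turns Taylor's formula into
$$\frac1h\int(u\circ T_f-u)\,d\nu=\int u''\,(W-p+f'F'+m).$$
Take $u=e^{-ikx}$ with $0<|k|\le K_1$. By (1), the left side is $2\pi k^2b_k\hat\nu(k)$, where $b_k=(e^{hk^2}-1)/(hk^2)\le\beta^{1/4}$. At these frequencies $\hat\nu=\widehat{G''}+\hat p$, so
$$\hat W(k)=-b_k\widehat{G''}(k)-(b_k-1)\hat p(k)-\widehat{f'F'}(k)-\hat m(k).$$
By (12), by (13) below, and by the bound on $m$, the four terms have $\ell^2$ norms at most constant multiples of $\beta^{3/4}\delta^{3/2}$, $\beta^{1/2}\delta^{3/2}$, $\beta\delta^2$ and $\beta\delta^{3/2}$. For $|k|>K_1$ we use $|\hat W(k)|\le\|W''\|_{\rm TV}/k^2\le C\beta/k^2$. Altogether, $\|W\|_2\le C\beta\delta^{3/2}$. Since $\beta\delta=o(1)$, Lemma 4 with $\lambda=2\beta$ proves (b). ∎

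**Lemma 1.** *The bounds (7) hold. If $f^*$ has a kink, then $D\ge c\delta^3$.*

*Proof.* Let $K=\lceil2/\delta\rceil$, so that $hK^2\ge4L$. By (1), $|\hat\nu(k)|\le e^{-hk^2}$, and so
$$\|\nu-V_K\nu\|_\infty\le e^{-hK^2/2}\sum_ke^{-hk^2/2}\le Ch^{3/2}.$$
Also $\|p-V_Kp\|_\infty\le C\delta$, and $\|(V_KF)''\|_\infty\le12K^2D$ by Bernstein's inequality. Adding these proves the bound on $F''$. It follows that $\|F'\|_\infty\le2D/\delta+\delta\|F''\|_\infty\le C\bar D/\delta$.

Let $M=\max p$. Since $F''\ge-M$, we have $2D\ge F(x+t)-F(x)\ge tF'(x)-Mt^2/2$ for all real $t$. Taking $t=F'(x)/M$ gives $|F'|\le2\sqrt{MD}$.

Suppose that $f^*$ has a kink, which we place at $0$. Then $p''(\{0\})\ne0$. Define
$$w(x)=\cos(3Kx)\Big(\frac{\sin(Kx/2)}{K\sin(x/2)}\Big)^2.$$
Its frequencies satisfy $2K<|k|<4K$, and $\|w\|_1\le2\pi/K$. Thus $\|w^{(j)}\|_1\le CK^{j-1}$ for $j\le4$. Moreover $|w|\le1$, $w(0)=1$, and $w\to0$ elsewhere as $h\to0$. By dominated convergence, $\int w''p\to p''(\{0\})$. On the other hand,
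$$\Big|\int w''\nu\Big|=\Big|\int w''(\nu-V_K\nu)\Big|\le CKh^{3/2}\to0.$$
Therefore $c\le|\int w''F''|=|\int w''''F|\le CK^3D$. ∎

**Lemma 2.** *Inequality (9) holds.*

*Proof.* Let $\omega=(T_f)_\#\mu$. We compute $I=h^{-1}\int G\,d(\omega-\mu)$ in two ways. Note that $G$ is smooth, because $G''=\nu-v$.

*Using the noise.* By (1), $\hat\omega(k)=e^{hk^2}\hat\nu(k)$. Also $\mu=\nu-qF''$ and $\nu=G''+v$. With $b_k=(e^{hk^2}-1)/(hk^2)\ge1$, this gives
$$I=-2\pi\sum_{k\ne0}b_k\,\overline{\widehat{G''}(k)}\,\big(\widehat{G''}(k)+\hat v(k)\big)+\frac qh\int GF''.$$
Since $b_k-1\le hk^2e^{hk^2}$ and $\hat v$ vanishes for $|k|\ge2K_1$,
$$\sum_{k\neq0}(b_k-1)^2|\hat v(k)|^2\le Ch^2\beta^{1/2}K_1\le C\beta^{1/2}L^2\delta^3=o(\beta\delta^3).\tag{13}$$
The restart term satisfies
$$\int GF''=-\int(F'+R')F'\le\tfrac14\|R'\|_2^2\le C\delta^5\le Ch\delta^3.$$
Write $b_k\hat v=\hat v+(b_k-1)\hat v$. The first part contributes $-\int G''v=\int G'v'$. Young's inequality and (13) control the second part, so
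$$I\le-\tfrac12\|G''\|_2^2+\int G'v'+o(\beta\delta^3).\tag{14}$$

*Using the drift.* By (8), for every real $t$,
$$|G(x-t)-G(x)+tG'(x)|\le\min\{t^2\|G''\|_\infty,\,2|t|\|G'\|_\infty\}\le C\bar D\rho(t/\delta).$$
Hence $I\ge-\int f'G'\,d\mu-C\bar DQ$. Recall that $\mu=p+(1-q)F''$. The cancellation $\int f'F'F''=0$ in (6) gives
$$\Big|\int f'G'F''\Big|=\Big|\int f'R'F''\Big|\le\beta\|R'\|_1\|F''\|_\infty\le C\beta\bar D\delta^{1/2}=o(\beta\bar D).$$
Next, $f'p=g'p-p'$ and $p=v+R''$, so
$$-\int f'G'p=\int G'v'+\int G'R'''-\int g'R'p-\int g'F'p.$$
The second term is at least $-\|G\|_\infty\|R''''\|_{\rm TV}\ge-C\bar D$. For the last term, we integrate by parts and use (5):
$$-\int g'F'p=\int Fp\,df''-\int Fp\,d(f^*)''+\int Fg'p'\ \ge\ \beta D\min p-CD\big(1+\|g'\|_1\big).$$
Since $\beta\ge h^{-\varepsilon}$, terms of size $\bar D$ are $o(\beta\bar D)$. We conclude that
$$I\ge\beta D\min p+\int G'v'-\int g'R'p-C\bar D\big(Q+\|g'\|_1\big)-o(\beta\bar D).$$
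Comparing with (14) proves (9). ∎

**Lemma 3.** *If $q=0$ and $\beta\le h^{-1/2}L^{-2}$, then $S\le C(1+\beta^2\sqrt h)$.*

*Proof.* By (1), $\int f\,d\nu=\int(Hf)\circ T_f\,d\nu$. Since $\|(Hf)''\|_\infty\le C\beta/\sqrt h$, Taylor's formula gives
$$\int f'(Hf)'\,d\nu\le\frac1h\int(Hf-f)\,d\nu+C\beta\sqrt h\,S.\tag{15}$$
We substitute $\nu=p+F''$ on both sides. Let $Z\sim N(0,2h)$.

On the left, $\|Hf'-f'\|_1\le\beta\,\mathbb E|Z|$. With (6), this gives
$$\int f'(Hf)'\,d\nu\ge S-C\beta^2\sqrt h-\int H(f'F')\,df''.$$
On the right,
$$\frac1h\int(Hf-f)p=-\frac1h\int_0^h\!\!\int(H_tf')\,p'\,dx\,dt\le C\sqrt S.$$
By (5), $F$ is maximal where $f''$ is positive and minimal where $f''$ is negative. Hence
$$\int(Hf-f)F''=\int(HF-F)\,df''=-\int\mathbb E|F(y+Z)-F(y)|\,d|f''|(y).$$
Thus (15) implies
$$S\le C\sqrt S+C\beta^2\sqrt h+C\beta\sqrt h\,S+\int A\,d|f''|,\tag{16}$$
where $A(y)=\beta\,\mathbb E|F'(y+Z)|-h^{-1}\mathbb E|F(y+Z)-F(y)|$.

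Let $y\in\operatorname{supp}f''$. Since $F'(y)=0$ and $F''\ge-M$, we have
$$|F'(y+z)|\le\operatorname{sign}(z)F'(y+z)+2M|z|.$$
Gaussian integration by parts on each half-line gives
$$\mathbb E[\operatorname{sign}(Z)F'(y+Z)]=\frac1{2h}\mathbb E\big[|Z|\,(F(y+Z)-F(y))\big].$$
Therefore
$$A(y)\le C\beta\sqrt h+\frac{2D}h\,\mathbb E\big(\beta|Z|/2-1\big)_+.$$
The variance of $\beta Z/2$ is at most $1/(2L^4)$, so the last term is at most $Ce^{L-L^4}\le\sqrt h$. Hence $\int A\,d|f''|\le C\beta^2\sqrt h$. Since $\beta\sqrt h=o(1)$, the claim follows from (16). ∎

**Lemma 4.** *Let $u=f-f^*$ be $\lambda$-Lipschitz, with $\lambda\ge1$. Let $W$ be periodic with $W'=pu'-a$ for a constant $a$. If $\lambda\|W\|_2^2\le1$, then $D_{\rm KL}(p\|\pi_f)\le C\|W\|_2^2$.*

*Proof.* We have $(u-W/p)'=a/p+Wp'/p^2$. Integrating over the circle gives $|a|\le C\|W\|_2$. So $u-W/p$ has oscillation at most $C\|W\|_2$. After adding a constant to $u$, we may assume $\|u\|_2\le C\|W\|_2$.

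Let $U=\|u\|_\infty$. Then $|u|\ge U/2$ on an interval of length $\min\{U/\lambda,2\pi\}$. Hence $\min\{U^3/\lambda,U^2\}\le C/\lambda$, which gives $U\le C$. Finally,
$$D_{\rm KL}(p\|\pi_f)=\int up+\log\int e^{-u}p\le\int(u+e^{-u}-1)\,p\le C\|u\|_2^2.\qquad∎$$

***Proof of Proposition 2.*** Let $w=s/4\le\pi$ and $f(x)=-(w/h)(w-|x|)_+$ on $[-\pi,\pi]$. Then $\|f''\|_{\rm TV}=4w/h=\beta$. The map $T_f$ exchanges $(0,w)$ and $(-w,0)$ by translations and fixes almost every other point. It therefore preserves the uniform density $p$, and so does $H$. Thus $(f,p)$ satisfies (1), and both sides of (2) vanish.

The depth of the well is $w^2/h=s\beta/16\ge2$. We have $\int fp=-w^3/(2\pi h)\ge-w^2/(2h)$. Since $1-e^{-2}>\pi/4$,
$$\int e^{-f}p\ge\frac4{\pi\beta}\big(e^{w^2/h}-1\big)\ge\frac{e^{w^2/h}}\beta.$$
Hence $D_{\rm KL}(p\|\pi_f)=\int fp+\log\int e^{-f}p\ge s\beta/32-\log\beta$. ∎

## C Proofs of Section 5

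***Proof of Theorem 2.*** (i) By Assumption 1, $D(\nu)=0$ only if $\nu=p$. The equivalence follows from the compactness of $\mathcal G_h$. Elements of $\mathcal G_h$ are smooth, which settles the case where $f^*$ is not.

Suppose that $f^*$ is entire and $p=H\omega$. The Gaussian formula extends $p$ to an entire function with $|p(x+iy)|\le Ce^{|y|^2/4h}$. By the identity theorem, this extension is proportional to $e^{-f^*}$. So $u_y(x)=\operatorname{Re}f^*(x+iy)$ is bounded below by $-C_h(1+|y|^2)$. Its mean does not depend on $y$, and therefore $\|u_y\|_1\le C'_h(1+|y|^2)$. But $\hat u_y(k)=\widehat{f^*}(k)\cosh(k\cdot y)$. Letting $y\to\infty$ along $k$ shows that $\widehat{f^*}(k)=0$ for all $k\ne0$.

(ii) Let $\nu\in\mathcal G_h$, let $f$ be any energy, and put $g=\log(p/\pi_f)$. Since $\Lambda\ge1$, we have $|\nu-p|\le\Lambda p$. Using $|t|\le t+e^{-t}$,
$$\int(f-f^*)\,d(\nu-p)\le\Lambda\int|g|\,p\le\Lambda\big(D_{\rm KL}(p\|\pi_f)+1\big).\tag{17}$$
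At an equilibrium, $\nu\in\mathcal G_h$ by (1). By (2), the left side is at least $(\beta-\beta_0)D(\nu)\ge(\beta-\beta_0)\Delta$.

(iii) Write $f_t=\beta\sum_j\sigma_ja_j(t)\varphi(\cdot,\theta_j)$, with signs $\sigma_j$ and total weight $A_t=\sum_ja_j(t)\le1$. Let $\nu_t^N$ be the empirical law of the particles after step $t$, and let
$$\xi_j(t)=\sigma_j\int\varphi(\cdot,\theta_j)\,d(\nu_t^N-\nu_n)\in[-2,2].$$
The weight update is $a_j(t+1)=a_j(t)e^{\eta\xi_j(t)}/\max\{1,\tilde A_t\}$, where $\tilde A_t=\sum_ia_i(t)e^{\eta\xi_i(t)}$.

Fix $j$ and let $\Psi_t=A_t-\log a_j(t)\ge0$. We use $\min\{x,1\}+\log\max\{1,x\}\le x$, and $e^x\le1+x+x^2$ for $|x|\le1$. These give
$$\Psi_{t+1}-\Psi_t\le\tilde A_t-A_t-\eta\xi_j(t)\le\frac\eta\beta\int f_t\,d(\nu_t^N-\nu_n)+4\eta^2-\eta\xi_j(t).$$

Let $\tilde\nu_t$ be the conditional expectation of $\nu_t^N$ given everything that precedes the Gaussian noise of step $t$. Then $\tilde\nu_t\in\mathcal G_h$, and $f_t$ is determined by the conditioning. By convexity, $\bar\nu=J^{-1}\sum_{t=1}^J\mathbb E\tilde\nu_t$ lies in $\mathcal G_h$.

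Sum the last display over $t$, take expectations, and choose the best $j$. Replacing $\nu_n$ by $p$ in its two occurrences costs $2D(\nu_n)$, and restricting to the available neurons costs $2\kappa$. Thus
$$\frac1J\sum_{t=1}^J\mathbb E\int f_t\,d(\tilde\nu_t-p)\ge\beta\big(D(\bar\nu)-2\kappa-4\eta-2D(\nu_n)\big)-O(1/J).$$
Subtract $\int f^*d(\bar\nu-p)\le\beta_0D(\bar\nu)$, use $D(\bar\nu)\ge\Delta$, and apply (17) to each pair $(f_t,\tilde\nu_t)$. ∎

## D Proofs of Section 6

***Proof of Theorem 3.*** Let $P(x)=\int_0^xp$ for $x\in\mathbb R$, and let $\bar p=h^{-1}\int_0^hH_tp\,dt$. The heat equation gives $HP=P+h\bar p'$. For $a\in\mathbb R$, define
$$T(x)=P^{-1}\big(P(x)+h\bar p'(x)+ha\big).$$
This map is increasing and commutes with translation by $2\pi$. It satisfies $p(T)\,T'=Hp$, so $T_\#Hp=p$.

Since $|\bar p'|\le\|p'\|_\infty$, the intermediate value theorem gives an $a$ with $|a|\le\|p'\|_\infty$ for which $T(x)-x$ has mean zero. We can then define a periodic $f_h$ by $f_h'=(x-T(x))/h$, so that $T=T_{f_h}$. We have $|T(x)-x|\le Ch$, and hence
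$$h|f_h''|=\frac{|p(T)-Hp|}{p(T)}\le C\big(h+|p-Hp|\big).$$
As $\|p-Hp\|_1\le h\|p''\|_{\rm TV}$, it follows that $\|f_h''\|_{\rm TV}\le C$.

Since $p$ is Lipschitz, $h(\bar p'+a)=P(T)-P=-hpf_h'+O(h^2)$ uniformly. With $u=f_h-f^*$, this reads
$$pu'=(p-\bar p)'-a+O(h).$$
In Lemma 4 we may therefore take $W=p-\bar p+O(h)$. By Parseval's identity,
$$\|p-\bar p\|_2^2\le C\sum_{k\ne0}\frac{\min\{1,h^2k^4\}}{k^4}\le Ch^{3/2}.$$
The function $u$ is $C$-Lipschitz, so Lemma 4 gives $D_{\rm KL}(p\|\pi_{f_h})\le Ch^{3/2}$. Finally, with $\nu=p$, equation (1′) is the identity $T_\#Hp=p$, and both sides of (2) vanish. ∎
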